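\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[body={15cm,24cm}]{geometry}
\usepackage{amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathscr P}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathcal T}
\newcommand{\DD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}

\title[Bounded Confidence and Weak Optimal Transport]{Sparse Control of Bounded Confidence Dynamics and Weak Optimal Transport}
\author{Claude}
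\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the least total control effort needed to steer one compactly supported distribution of opinions in $\R^d$ to another under the bounded confidence (Hegselmann--Krause) dynamics. The time horizon is free, and the available control is at least twice as strong as the interaction. For a class of influence functions containing the classical discontinuous one, we prove that this effort equals the barycentric weak transport cost up to an error $35\sqrt{dRD}$, where $R$ is the confidence radius and $D$ is the diameter of the opinion domain. On the line the error is at most $72R$, and this order is optimal. When the square root of the influence function is Lipschitz, we also prove that every finite population is led to consensus, with no control at all, by suitably placed additional agents of arbitrary prescribed weights, whose number depends only on the domain and on $R$. For such influence functions consensus can be reached with any small budget $\alpha$ in time $O(\alpha^{-3})$, and some initial data require a time of order at least $\alpha^{-2}$.
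\end{abstract}

\maketitle

\section{Introduction}

Sparse control asks how a large system of interacting agents can be driven by a controller who is able to act only on a small part of it. The question has been studied for alignment models in \cite{CFPT}, and at the mean-field level in \cite{FPR,PRT,CPRT}. At that level the state is a probability measure $\mu_t$ on $\R^d$, and the control is a vector field $u_t$ added to the natural velocity of the agents.

\medskip
In \cite{CMP}, Cavagnari, Marigonda and Piccoli measure the effort of the controller by
\[\theta(t)=\int_{\R^d}|u_t(x)|\,d\mu_t(x),\]
and express sparsity through a bound on the $L^\infty$ norm or on the $L^1$ norm of $\theta$. For agents that do not interact, they obtain optimal trajectories and a Hamilton--Jacobi--Bellman equation. Their motivating example is an electoral campaign. They leave open what happens when the voters influence one another, and suggest that it could then be enough to spend on a few influencers.

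\medskip
We address this question for the bounded confidence model \cite{HK}, in its symmetric continuous-time form
\begin{equation}\label{eq:main}
\partial_t\mu_t+\operatorname{div}\big((b[\mu_t]+u_t)\mu_t\big)=0,\qquad b[\mu](x)=\int\phi(|y-x|)(y-x)\,d\mu(y).
\end{equation}
The influence function $\phi$ is positive on $[0,R)$ and vanishes on $[R,+\infty)$. Without control, the population typically breaks into clusters that ignore each other \cite{BHT,CFT,JM}. The control of models of this type has been approached through leaders and strategic agents \cite{WCB,HKKNR,Kurz}, Lyapunov functions \cite{CPRT,PPT}, and optimality conditions and numerical methods \cite{ACFK,SDL}. To our knowledge, the least effort needed to reach a given distribution has not been determined.

\medskip
Denote by $\B(\mu,\nu)$ the infimum of $\int_0^T\theta\,dt$ over all horizons $T$ and all solutions of \eqref{eq:main} with $|u|\le1$ that join $\mu$ to $\nu$. In the absence of interactions this is the Wasserstein distance $W_1(\mu,\nu)$, and one might expect an interaction of very short range to change it very little. We show that it leads instead to a different quantity, the \emph{barycentric weak transport cost} of Gozlan, Roberto, Samson and Tetali \cite{GRST},
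\begin{equation}\label{eq:T}
\T(\mu,\nu)=\sup\left\{\int f\,d\nu-\int f\,d\mu\;:\;f\text{ convex and $1$-Lipschitz}\right\}.
\end{equation}
This cost vanishes whenever $\nu$ is dominated by $\mu$ in the convex order, however far apart the two measures are.

\medskip
Throughout, $\phi$ is uniformly continuous on $[0,R)$, with a jump at $R$ allowed, and $r\phi(r)\le1/2$. The data are supported in a compact convex set $\Omega$ of diameter $D$. Our main results are the following.
\begin{itemize}
\item \emph{The cost of steering} (Theorem \ref{thm:value}). For all $\mu,\nu\in\PP(\Omega)$,
\[\T(\mu,\nu)\le\B(\mu,\nu)\le\T(\mu,\nu)+35\sqrt{dRD}.\]
If $d=1$ the error is at most $72R$, and an error of order $R$ can occur. The bounds do not depend on the shape of $\phi$, nor on how weak the interaction is.
\item \emph{Consensus by mediators} (Theorem \ref{thm:med}). Assume that $\sqrt\phi$ is Lipschitz, and let $Q$ be the largest number of points of $\Omega$ at mutual distances at least $R$. To any finite population in $\Omega$, of any size, one can add $Q-1$ ordinary agents of arbitrary prescribed weights so that the \emph{uncontrolled} dynamics reaches consensus. On the line this number is optimal.
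\item \emph{Budget and time} (Theorem \ref{thm:time}). If $\sqrt\phi$ is Lipschitz, then $\B(\mu,\delta_z)$ is exactly the distance from $z$ to the mean of $\mu$. Moreover, for every $\alpha\in(0,1]$, consensus is reachable in time $O(\alpha^{-3})$ with both norms of $\theta$ bounded by $\alpha$. For some initial data the time must be at least of order $\alpha^{-2}$.
\end{itemize}

\medskip
The inequality $\T\le\B$ reflects the known fact that symmetric averaging decreases convex functionals \cite{GGL,HO}. For the converse we stretch a chain of agents of small mass $m$ between two distant clusters. The chain transmits a force of order $m^2$, so in a time of order $m^{-2}$ it displaces the clusters by a fixed amount. Since it is in balance, maintaining it costs almost nothing. These light agents play the role of the influencers of \cite{CMP}.

The closest earlier result is due to Blondel, Hendrickx and Tsitsiklis \cite[Theorem 3]{BHT}. For the discontinuous model on the line, they show that one agent of arbitrarily small weight can merge two clusters if their distance is below a threshold, which is at most $2R$. A chain joining two groups of comparable total mass appears in the lower bound of Wedin and Hegarty for the convergence time \cite{WH}. The link between networks under tension and convex functions is familiar in mechanics, see for instance \cite{BMMS}. The theorem on mediators has a different, topological proof, in the spirit of Lebesgue's covering theorem and of the Hex theorem \cite{Gale}.

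\medskip
The strategies we construct are slow and finely tuned, and we make no claim of robustness to noise. We do not know the optimal order of the error for $d\ge2$, nor the optimal exponent of the time.

\medskip
Section \ref{sec:prelim} fixes the notation, and Section \ref{sec:setting} introduces the problem and some elementary moves. The three theorems are proved in Sections \ref{sec:value}, \ref{sec:med} and \ref{sec:time}. In Section \ref{sec:appl} we return to the electoral campaign. Appendix \ref{sec:app} contains an estimate for the drift.

\section{Preliminaries and notation}\label{sec:prelim}

We refer to \cite{AGS} for optimal transport and the continuity equation. All the measures in this paper have compact support.

\medskip
{\small
\begin{tabular}{ll}
$\PP(X)$ & Borel probability measures on $X$;\\
$\Pi(\mu,\nu)$ & transport plans with marginals $\mu$ and $\nu$;\\
$W_p$ & Wasserstein distance of order $p$;\\
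$\bar\mu$, $\Var(\mu)$ & mean of $\mu$, and $\int|x-\bar\mu|^2\,d\mu(x)$;\\
$\mathbb P$, $\E$ & probability and expectation;\\
$x^1$ & first coordinate of $x\in\R^d$, i.e., $\langle x,e_1\rangle$;\\
$a_+$ & positive part of $a\in\R$.
\end{tabular}}

\medskip
The cost \eqref{eq:T} has the following primal form, see \cite[Theorem 2.11]{GRST}.

\begin{theorem}[Weak transport duality]\label{thm:dual}
Let $\pi_y$ denote the disintegration of a plan $\pi$ with respect to its second marginal. Then
\[\T(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int\Big|y-\int x\,d\pi_y(x)\Big|\,d\nu(y).\]
\end{theorem}

We need this formula only for finitely supported measures, where the infimum is attained. From \eqref{eq:T} we also have
\begin{equation}\label{eq:Tlip}
|\T(\mu,\nu)-\T(\mu',\nu')|\le W_1(\mu,\mu')+W_1(\nu,\nu').
\end{equation}

\begin{theorem}[Poincar\'e--Miranda, see \cite{Kulpa}]\label{thm:PM}
Let $g_1,\dots,g_n:[0,1]^n\to\R$ be continuous, with $g_j\ge0$ on $\{y_j=0\}$ and $g_j\le0$ on $\{y_j=1\}$. Then the functions $g_j$ have a common zero.
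\end{theorem}

Finally, we recall the superposition principle \cite[Theorem 8.2.1]{AGS}. If $\mu_t$ is a narrowly continuous solution of $\partial_t\mu_t+\operatorname{div}(v_t\mu_t)=0$ with $v$ Borel and bounded, then there is a random Lipschitz curve $X$ such that $X_t$ has law $\mu_t$ for every $t$, and almost surely $\dot X_t=v_t(X_t)$ for a.e.\ $t$.

\section{The control problem and elementary moves}\label{sec:setting}

\begin{definition}[Assumptions]
Let $\Omega\subset\R^d$ be compact and convex, with diameter $D>0$. Let $R>0$ and $\phi:[0,+\infty)\to[0,+\infty)$, and set $k(r)=r\phi(r)$ and $K(z)=\phi(|z|)z$. We always assume that
\begin{enumerate}
\item[$(H_1)$] $\phi$ is positive and uniformly continuous on $[0,R)$, it vanishes on $[R,+\infty)$, and $k\le1/2$.
\end{enumerate}
When stated, we also assume that
\begin{enumerate}
\item[$(H_2)$] $\psi=\sqrt\phi$ is Lipschitz continuous on $[0,+\infty)$.
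\end{enumerate}
An \emph{equilibrium} is a probability measure made of finitely many atoms at mutual distances at least $R$.
\end{definition}

The classical choice $\phi=\chi_{[0,R)}$ satisfies $(H_1)$ for $R\le1/2$. The bound on $k$ gives $|b[\mu]|\le1/2$, and allows the controller to extract agents from a cluster. Condition $(H_2)$ is a form of the assumption $|\phi'|^2\le C\phi$ of Jabin and Motsch \cite{JM}, and holds for instance for $\phi(r)=c(1-r/R)_+^2$.

\begin{definition}[Admissible trajectories]
An \emph{admissible trajectory} on $[0,T]$ is a narrowly continuous curve $\mu_t$, together with a Borel field $u$ with $|u|\le1$, solving \eqref{eq:main} in the sense of distributions. It is not required to remain in $\Omega$. Its \emph{effort} is $\theta(t)=\int|u_t|\,d\mu_t$ and its \emph{cost} is $\int_0^T\theta\,dt$. We let $\B(\mu,\nu)$ be the infimum of the costs of admissible trajectories with $\mu_0=\mu$ and $\mu_T=\nu$, for arbitrary $T$.
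\end{definition}

As in \cite{CMP}, no regularity is imposed on the control, so atoms can be split. Trajectories can be concatenated, hence $\B$ satisfies the triangle inequality.

Define the \emph{dissipation}
\[\DD(\mu,x)=\int\phi(|y-x|)|y-x|^2\,d\mu(y),\qquad\DD(\mu)=\int\DD(\mu,x)\,d\mu(x).\]
Under $(H_2)$ the kernel $K$ is Lipschitz, so the \emph{free} evolution ($u=0$) is well posed. It preserves the mean, the convex hull of the support does not increase, and
\begin{equation}\label{eq:var}
\frac{d}{dt}\Var(\mu_t)=-\DD(\mu_t).
\end{equation}

\begin{lemma}[Prescribed motions]\label{lem:motion}
Let $X$ be a bounded random curve on $[0,T]$ with speed at most $1/2$, and let $\mu_t$ be the law of $X_t$. Then $\mu_t$ is admissible for a control whose effort satisfies
\[\theta(t)\le\E\big|\dot X_t-b[\mu_t](X_t)\big|\quad\text{for a.e. }t.\]
\end{lemma}

\begin{proof}
Take for $u_t(x)$ the conditional expectation of $\dot X_t-b[\mu_t](X_t)$ given $(t,X_t)=(t,x)$, with respect to $dt\otimes\mathbb P$. Then $|u|\le1$, equation \eqref{eq:main} follows by differentiating $\E f(X_t)$ for test functions $f$, and the bound is Jensen's inequality.
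\end{proof}

In particular, an atom of mass $s$ of an equilibrium can be translated along a segment of length $h$ at cost $sh$, provided that the segment stays at distance at least $R$ from the other atoms.

\begin{lemma}[Straight motions]\label{lem:moves}
Let $X_0,X_1$ have laws $\mu,\nu$ and satisfy $|X_1-X_0|\le h$, where $h>0$. The motion at constant velocity from $X_0$ to $X_1$ in time $2h$ is admissible, and
\begin{enumerate}
\item[$(i)$] its cost is at most $2h$;
\item[$(ii)$] if $\mu$ or $\nu$ is an equilibrium and $\mathbb P(X_0\ne X_1)\le s$, its cost is at most $3sh$;
\item[$(iii)$] under $(H_2)$, its effort is at most
\[\Big(\frac1{2h}+2\Lip(K)\Big)\E|X_1-X_0|+\sqrt{\|\phi\|_\infty\DD(\mu)}.\]
\end{enumerate}
\end{lemma}

\begin{proof}
We apply Lemma \ref{lem:motion}. Item $(i)$ follows from $\theta\le1$. In $(ii)$, the agents at rest do not interact with each other, so the drift acting on them is at most $s/2$. The moving agents contribute at most $s$, hence $\theta\le3s/2$. For $(iii)$, let $X'$ be an independent copy of the motion $X$. Then
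\[\E|b[\mu_t](X_t)|\le\E|K(X_t'-X_t)|\le\E|K(X_0'-X_0)|+2\Lip(K)\,\E|X_1-X_0|,\]
and $\E|K(X'_0-X_0)|\le\sqrt{\|\phi\|_\infty\DD(\mu)}$ by the Cauchy--Schwarz inequality.
\end{proof}

When we use item $(ii)$, we say that we \emph{carry} a mass $s$ over a distance $h$.

\begin{proposition}[Lower bound]\label{prop:lower}
We have $\B(\mu,\nu)\ge\T(\mu,\nu)$.
\end{proposition}

\begin{proof}
For a smooth function $f$, symmetrization gives
\begin{equation}\label{eq:sym}
\frac d{dt}\int f\,d\mu_t=-\frac12\iint\big\langle\nabla f(x)-\nabla f(y),K(x-y)\big\rangle\,d\mu_t\,d\mu_t+\int\langle\nabla f,u_t\rangle\,d\mu_t.
\end{equation}
If $f$ is convex and $1$-Lipschitz, the right-hand side is at most $\theta(t)$. We integrate in time and remove the smoothness by mollification.
\end{proof}

\section{The cost of steering}\label{sec:value}

\begin{theorem}[Value of the problem]\label{thm:value}
Assume $(H_1)$. For all $\mu,\nu\in\PP(\Omega)$,
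\[0\le\B(\mu,\nu)-\T(\mu,\nu)\le35\sqrt{dRD}.\]
If $d=1$, we also have $\B(\mu,\nu)-\T(\mu,\nu)\le72R$.
\end{theorem}

By Proposition \ref{prop:lower}, only the upper bounds remain to be proved. We first show that two distant clusters can be brought closer for free. We then organize such contractions on a lattice.

\subsection{Chains of light agents}

\begin{lemma}[Free contraction]\label{lem:chain}
Let $\mu=\sigma+M_A\delta_A+M_B\delta_B$ be an equilibrium, with $M_A,M_B>0$, and assume that the atoms of $\sigma$ are at distance at least $R$ from the segment $[A,B]$. Let $P>0$ be such that $h:=P/M_A+P/M_B\le|B-A|-4R$, and set
\[e=\frac{B-A}{|B-A|},\qquad\nu=\sigma+M_A\delta_{A+Pe/M_A}+M_B\delta_{B-Pe/M_B}.\]
Then $\B(\mu,\nu)=0$.
\end{lemma}

\begin{proof}
Let $\omega$ be a modulus of continuity of $k$ on $[0,R)$, and let $k_*>0$ be the minimum of $k$ on $[R/2,3R/4]$. It is enough to prove that
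\begin{equation}\label{eq:chain}
\B(\mu,\nu)\le2P\,\omega(h)/k_*\qquad\text{when }h\le R/100.
\end{equation}
Indeed, dividing a general $P$ into $J$ equal parts then gives $\B(\mu,\nu)\le2P\omega(h/J)/k_*$, which tends to $0$.

We identify the line through $A$ and $B$ with $\R$, so that $A<B$. The \emph{tension} between two atoms of masses $m_1,m_2$ at distance $r$ is $m_1m_2k(r)$. The effort spent on an atom is the modulus of the difference between its momentum and the resultant of the tensions acting on it.

\medskip
\emph{Step 1: construction of the chain.} Put
\[n-1=\Big\lceil\frac{4(B-A-2R)}{3R}\Big\rceil\ge3,\qquad s_0=\frac{B-A-2R}{n-1}\in\Big[\frac{6R}{11},\frac{3R}4\Big].\]
For small $m>0$ let $\tau=m^2k(s_0)$. We place $n$ equally spaced nodes $z_1<\dots<z_n$ of mass $m$, with $z_1=A+r_A$ and $z_n=B-r_B$. All the nodes, including the auxiliary ones below, are taken from the atom at $A$, whose mass becomes $M_A'=M_A-O(m)$. We describe the attachment at $A$. The one at $B$ is symmetric, with $M_B$ in place of $M_A'$.
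\begin{itemize}
\item If $k(R^-)=0$, we choose $r_A<R$ with $M_A'k(r_A)=mk(s_0)$ and $r_A\to R$ as $m\to0$. The tension between $A$ and $z_1$ is $\tau$.
\item If $k(R^-)>0$, we choose $\delta>0$ with $M_A'k(\delta)=mk(R^-)$ and $\delta\to0$ as $m\to0$. We put an auxiliary node of mass $mk(s_0)/k(R^-)$ at $A+\delta$, and set $r_A=R+\delta/2$. The auxiliary node has tension $\tau$ with $A$, and tension $\tau k(R-\delta/2)/k(R^-)=\tau(1+o(1))$ with $z_1$. The atom $A$ does not interact with $z_1$.
\end{itemize}
Both choices are possible by the intermediate value theorem. Carrying the nodes to their places costs $O(m)$.

\medskip
\emph{Step 2: the motion.} For a time $P/\tau$ we move $A$ with velocity $\tau/M_A'$ and $B$ with velocity $-\tau/M_B$. The attachments move rigidly with them, and the nodes $z_j$ remain equally spaced. For small $m$ their spacing $s$ satisfies $|s-s_0|\le h$, so $R/2<s<R$. Hence only consecutive atoms of the chain interact, and none of them interacts with $\sigma$.

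No effort is spent on $A$, $B$ or $\sigma$. The resultant vanishes on $z_2,\dots,z_{n-1}$, it is $o(\tau)$ on the auxiliary nodes, and it is at most $\tau(\omega(h)/k_*+o(1))$ on each of $z_1$ and $z_n$. The momentum of each node is $O(m\tau)$. By Lemma \ref{lem:motion}, the cost of the motion is at most $2P\omega(h)/k_*+o(1)$.

Finally we carry the nodes back to the first atom, and correct its position by $P/M_A'-P/M_A=O(m)$. By Lemma \ref{lem:moves} this costs $O(m)$. Letting $m\to0$ proves \eqref{eq:chain}.
\end{proof}

\subsection{The estimate in arbitrary dimension}

\begin{proof}[Proof of the first upper bound in Theorem \ref{thm:value}]
Set $\ell=10\sqrt{RD}$. If $\sqrt d\,\ell\ge D$, Lemma \ref{lem:moves}$(i)$ gives $\B(\mu,\nu)\le2D\le20\sqrt{dRD}$. We therefore assume $\sqrt d\,\ell<D$, which implies $\ell\ge10R$.

\medskip
\emph{Step 1: reduction to a lattice.} Let $\Lambda$ be the set of points of $\ell\mathbb Z^d$ within distance $\sqrt d\,\ell/2$ of $\Omega$. Its diameter is at most $2D$, and it contains every lattice point lying on a segment between two of its points. Let $\mu',\nu'\in\PP(\Lambda)$ be obtained from $\mu,\nu$ by rounding to a nearest lattice point. By Lemma \ref{lem:moves}$(i)$ and \eqref{eq:Tlip},
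\begin{equation}\label{eq:round}
\B(\mu,\nu)-\T(\mu,\nu)\le\B(\mu',\nu')-\T(\mu',\nu')+3\sqrt d\,\ell.
\end{equation}

Call two distinct points $p,q\in\Lambda$ \emph{neighbours} if the segment $[p,q]$ contains no other lattice point. In this case every other $p'\in\Lambda$ is at distance at least $10R$ from $[p,q]$. This is clear if $p'$ is on the line through $p$ and $q$. Otherwise $q-p$ and $p'-p$ span a parallelogram of area at least $\ell^2$, so the distance from $p'$ to that line is at least $\ell^2/(2D)=50R$.

Fix $\varepsilon\in(0,1)$, let $\rho$ be the uniform probability on $\Lambda$, and put
\[\mu''=(1-\varepsilon)\mu'+\varepsilon\rho,\qquad\nu''=(1-\varepsilon)\nu'+\varepsilon\rho.\]
By Lemma \ref{lem:moves}$(ii)$, both $\B(\mu',\mu'')$ and $\B(\nu'',\nu')$ are at most $6\varepsilon D$.

\medskip
\emph{Step 2: three operations.} Let $J$ be a large integer. The implicit constants below may depend on everything except $J$. We consider states of the form
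\[\sum_{p\in\Lambda}m_p\delta_{x_p},\qquad x_p=p+\frac{z_p}{m_p},\qquad m_p\ge\frac{\varepsilon}{2\#\Lambda},\qquad z_p=O(J^{-1}).\]
They are equilibria. Let $p,q$ be neighbours, and let $s>0$ and $w\in\R^d$ be $O(J^{-1})$. We claim that the following operations are possible between such states, at no more than the stated cost.
\begin{itemize}
\item \emph{Push:} add $w$ to $z_p$. The cost is $|w|$.
\item \emph{Pull:} add $s(q-p)$ to $z_p$ and subtract it from $z_q$. The cost is $O(J^{-2})$.
\item \emph{Transfer:} subtract $s$ from $m_p$, add it to $m_q$, and subtract $s(q-p)$ from $z_q$. The cost is $24Rs+O(J^{-2})$.
\end{itemize}

A push is the translation of one atom. For a pull, Lemma \ref{lem:chain} performs for free the same operation with $x_q-x_p$ in place of $q-p$. Two pushes of size $O(J^{-2})$ correct the difference.

For a transfer, let $e$ be the unit vector from $x_p$ to $x_q$. We carry a mass $s$ from $x_p$ to $x_p+2Re$, at cost $6Rs$. By Lemma \ref{lem:chain}, we contract for free the segment between this mass and the atom at $x_q$ until its length is $4R$. In doing so the latter atom moves by $O(J^{-1})$. We then carry the mass $s$ into that atom, at cost $12Rs$. The masses are now the required ones, and $z_p$ is wrong by $s|x_p-p|=O(J^{-2})$. The total first moment $\sum_{p'}(m_{p'}p'+z_{p'})$, which a transfer preserves, has changed by $6Rse$. Hence $z_q$ is wrong by at most $6Rs+O(J^{-2})$, and two pushes complete the operation.

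\medskip
\emph{Step 3: distant sites.} Let $p\ne q$ be arbitrary points of $\Lambda$. Let $p_i=p+iv$, $0\le i\le n$, be the lattice points of $[p,q]$, so that $n\le2D/\ell$. We perform a transfer of size $s$ from $p_{i-1}$ to $p_i$ for $1\le i\le n$, and a pull of size $is$ between $p_i$ and $p_{i+1}$ for $1\le i\le n-1$. At an intermediate site $p_i$ the mass is unchanged, and $z_{p_i}$ varies by
\[-sv+isv-(i-1)sv=0.\]
At $q$ the variation of $z_q$ is $-sv-(n-1)sv=-s(q-p)$. We have thus realized a transfer from $p$ to $q$, at a cost of at most
\[48RDs/\ell+O(J^{-2})\le5s\sqrt{RD}+O(J^{-2}).\]

\medskip
\emph{Step 4: conclusion.} By Theorem \ref{thm:dual} there is a plan $(\pi_{pq})\in\Pi(\mu',\nu')$ with
\[\sum_q\Big|\sum_p\pi_{pq}(q-p)\Big|=\T(\mu',\nu').\]
A \emph{round} starts from a state with $z=0$. For each pair $p\ne q$ it performs a transfer from $p$ to $q$ of size $(1-\varepsilon)\pi_{pq}/J$. After these transfers,
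\[z_q=-\frac{1-\varepsilon}J\sum_p\pi_{pq}(q-p),\]
and the round ends with one push at each site, restoring $z=0$. A round adds $(\nu''-\mu'')/J$ to the state, and it costs at most
\[J^{-1}\big(\T(\mu',\nu')+5\sqrt{RD}\big)+O(J^{-2}).\]
The number of operations in a round does not depend on $J$, and all the masses are at least $\varepsilon/\#\Lambda$ between rounds. So, for large $J$, all the states we meet are of the form required in Step 2.

After $J$ rounds we have passed from $\mu''$ to $\nu''$. Letting $J\to\infty$ and then $\varepsilon\to0$ gives $\B(\mu',\nu')\le\T(\mu',\nu')+5\sqrt{RD}$. We conclude by \eqref{eq:round}.
\end{proof}

\subsection{The estimate on the line}

In the previous proof a mass pays a toll of order $R$ at every cluster that it crosses. On the line crossings can be avoided, and a finer lattice can be used.

\begin{proof}[Proof of the second upper bound in Theorem \ref{thm:value}]
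Take $\ell=10R$. By rounding as in \eqref{eq:round}, it suffices to prove $\B(\mu,\nu)\le\T(\mu,\nu)+42R$ for measures on $\ell\mathbb Z$. By Lemma \ref{lem:moves}$(ii)$ and \eqref{eq:Tlip}, we may also assume that
\[\mu=\frac1N\sum_{i=1}^N\delta_{x_i},\quad\nu=\frac1N\sum_{i=1}^N\delta_{y_i},\qquad x_1\le\dots\le x_N,\quad y_1\le\dots\le y_N.\]
Let $p_i\in\ell\mathbb Z$ be the current position of agent $i$, initially $x_i$. We call the agent \emph{right-moving} if $p_i<y_i$, \emph{left-moving} if $p_i>y_i$, and \emph{settled} otherwise.

\medskip
\emph{Step 1: opposite moves.} Suppose that some right-moving agent has a smaller index than some left-moving agent. Choose such a pair $j<j'$ with all the agents between them settled, and put $\lambda=\min\{y_j-p_j,\,p_{j'}-y_{j'}\}\ge10R$. We replace $p_j$ by $p_j+\lambda$ and $p_{j'}$ by $p_{j'}-\lambda$. This settles at least one agent. Since the targets are ordered, the positions remain ordered, and no other agent lies in the open intervals that $j$ and $j'$ cross.

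To realize this move, we first carry both agents inwards by $2R$. Let $c_0<\dots<c_r$ be the atoms from agent $j$ to agent $j'$. We apply Lemma \ref{lem:chain}, with the same small $P$, to the pairs $(c_0,c_1),\dots,(c_{r-1},c_r)$ in turn. This moves $c_0$ and $c_r$ inwards by $NP$, and returns the other atoms to their places. By repetition we move both agents by $\lambda-7R$ for free. The lemma applies for small $P$, because the gaps are at least $5R$ between two repetitions. Finally we carry both agents over the remaining distance $5R$. The total cost is at most $42R/N$.

\medskip
\emph{Step 2: remaining moves.} We repeat Step 1 as long as possible. At the end, all the left-moving agents precede all the right-moving ones. We now send the right-moving agents to their targets one at a time, starting from the largest index, and then the left-moving ones, starting from the smallest. Each of them crosses an empty open interval. We carry it over the first and the last stretch of length $R$, and translate it in between. The cost is at most $(|y_i-p_i|+6R)/N$.

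Each move in the two steps settles an agent. Hence, with $p_i$ denoting the positions at the end of Step 1,
\[\B(\mu,\nu)\le42R+\frac1N\sum_i|y_i-p_i|.\]

\medskip
\emph{Step 3: a dual function.} Let $i_0$ be the largest index of a left-moving agent at the end of Step 1, with $i_0=0$ if there is none. Set $\xi_i=-1$ for $i\le i_0$ and $\xi_i=1$ for $i>i_0$. Then $\sum_i|y_i-p_i|=\sum_i\xi_i(y_i-p_i)$.

No pair used in Step 1 satisfies $j\le i_0<j'$, because agent $i_0$, if it exists, is left-moving during the whole step. So Step 1 does not change $\sum_i\xi_i(y_i-p_i)$. Let $f(x)=|x-x_{i_0}|$, or $f(x)=x$ if $i_0=0$. Since $\xi_i$ is a subgradient of $f$ at $x_i$,
\[\frac1N\sum_i|y_i-p_i|=\frac1N\sum_i\xi_i(y_i-x_i)\le\int f\,d\nu-\int f\,d\mu\le\T(\mu,\nu).\qedhere\]
\end{proof}

\begin{example}[An error of order $R$ is unavoidable]
Let $\phi(r)=\phi_1(r/R)$, where $R\le1$ and $\phi_1$ is continuous and satisfies $(H_1)$ with radius $1$. Take
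\[\mu=\tfrac12(\delta_{-e_1}+\delta_{e_1}),\qquad\nu=\tfrac13(\delta_{-e_1}+\delta_0+\delta_{e_1}),\]
so that $\T(\mu,\nu)=0$. Let $w(r)=\int_0^rk$ and $\mathcal E(\mu)=\frac12\iint w(|x-y|)\,d\mu\,d\mu$. Along admissible trajectories,
\[\frac d{dt}\mathcal E(\mu_t)=-\int\langle b[\mu_t],b[\mu_t]+u_t\rangle\,d\mu_t\le\|k\|_\infty\,\theta(t).\]
Since $\mathcal E(\nu)-\mathcal E(\mu)=w(R)/12$, we get $\B(\mu,\nu)\ge w(R)/(12\|k\|_\infty)=cR$, where $c>0$ depends only on $\phi_1$.
\end{example}

\section{Consensus by mediators}\label{sec:med}

In this section we assume $(H_2)$ and use no control. A finite population with positive weights $m_i$, summing to $1$, evolves by
\begin{equation}\label{eq:ode}
\dot x_i=\sum_jm_jK(x_j-x_i),\qquad\mu_t=\sum_im_i\delta_{x_i(t)}.
\end{equation}
Let $Q$ be the largest number of points of $\Omega$ at mutual distances at least $R$. Comparing volumes gives $Q\le(1+2D/R)^d$.

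\begin{theorem}[Mediators]\label{thm:med}
Assume $(H_1)$ and $(H_2)$, and let $n=Q-1$. There are $c,C>0$, depending only on $\phi$ and $\Omega$, with the following property. Let $N\ge1$, let $m_1,\dots,m_{n+N}\ge m>0$ be weights summing to $1$, and let $x_{n+1}(0),\dots,x_{n+N}(0)\in\Omega$ be given. Then there exist $x_1(0),\dots,x_n(0)\in\Omega$ and $T\le Cm^{-3}$ such that the solution of \eqref{eq:ode} satisfies
\[\Var(\mu_t)\le R^2e^{-c(t-T)}\qquad\text{for all }t\ge T.\]
In particular, all the $n+N$ agents converge to the same opinion.
\end{theorem}

We call the agents $1,\dots,n$ \emph{mediators}. The proof has two parts. Whatever the initial positions, at a prescribed time the agents form at most $Q$ tight groups. A topological argument then shows that, with $Q-1$ free parameters, these groups cannot always be kept apart.

\begin{lemma}[Uniform clustering]\label{lem:cluster}
Let $r\in(0,R)$. There is $C$, depending only on $\phi$, $\Omega$ and $r$, with the following property. If a solution of \eqref{eq:ode} starts in $\Omega$ and all the weights are at least $m$, then at time $Cm^{-3}$ the agents are covered by $Q$ closed balls of radius $r$.
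\end{lemma}

\begin{proof}
By compactness there is $R'\in(0,R)$ such that every subset of $\Omega$ with mutual distances at least $R'$ has at most $Q$ points. Let $\phi_*=\min_{[0,R']}\phi>0$ and $L=\Lip(\psi)$.

Consider two agents $i,j$ and put $g=|x_i-x_j|$. We apply Lemma \ref{lem:drift} with $x=x_i$ and $x'=x_j$. When $0<g\le R'$, agent $i$ alone contributes at least $m\phi_*$ to the integral in \eqref{eq:drift}. Moreover $m\DD(\mu_t,x_l)\le\DD(\mu_t)$ for every agent $l$. Therefore
\begin{equation}\label{eq:logg}
\frac d{dt}\log g\le-m\phi_*+2L\sqrt{\DD(\mu_t)/m}\qquad\text{when }0<g\le R'.
\end{equation}

Set $\lambda=m^3\phi_*^2/(16L^2)$, and let $t_0$ minimize $\Var(\mu_t)+\lambda t$ on $[0,+\infty)$. Then $t_0\le D^2/\lambda$, and \eqref{eq:var} gives $\int_{t_0}^t\DD(\mu_s)\,ds\le\lambda(t-t_0)$ for all $t\ge t_0$. By the Cauchy--Schwarz inequality,
\[\int_{t_0}^t2L\sqrt{\DD(\mu_s)/m}\,ds\le\frac{m\phi_*}2(t-t_0).\]
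Hence, if $g(t_0)<R'$, then \eqref{eq:logg} shows that $g$ never reaches $R'$ afterwards, and
\[g(t)\le Re^{-m\phi_*(t-t_0)/2}\qquad\text{for all }t\ge t_0.\]
This also holds if $g(t_0)=0$, since agents that coincide stay together.

At time $t_0$, choose a maximal set of agents with mutual distances at least $R'$. It has at most $Q$ elements, and every agent is at distance less than $R'$ from one of them. The balls of radius $r$ around the chosen agents therefore cover the population at every time
\[t\ge\frac{D^2}\lambda+\frac2{m\phi_*}\log\frac Rr.\]
Since $m\le1$, the statement follows.
\end{proof}

\begin{lemma}[Covering lemma]\label{lem:top}
Let $I\supseteq\{1,\dots,n\}$ be a finite set of integers. For $i\in I$, let $s_i:[0,1]^n\to[0,1]$ and $h_i:[0,1]^n\to\R^d$ be continuous. Assume that, for some $r>0$ and every $y\in[0,1]^n$,
\begin{enumerate}
\item $s_j(y)=y_j$ for $1\le j\le n$;
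\item $h_i(y)=h_{i'}(y)$ whenever $s_i(y)=s_{i'}(y)$;
\item the set $H(y)=\{h_i(y):i\in I\}$ is covered by $n+1$ closed balls of radius $r$.
\end{enumerate}
Then, for some $y$, the set $H(y)$ is contained in one closed ball of radius $5^nr$.
\end{lemma}

\begin{proof}
For $0\le j\le n$, let $\varrho_j(y)$ be the least radius for which $H(y)$ is covered by $j+1$ closed balls, and put $r_j=5^{n-j}r$. The functions $\varrho_j$ are continuous and $\varrho_n\le r_n$. Suppose by contradiction that $\varrho_0>r_0$ everywhere. Then the cube is the union of the closed sets
\[Y_j=\{\varrho_j\le r_j\}\cap\{\varrho_{j-1}\ge5r_j\},\qquad1\le j\le n.\]

Let $y\in Y_j$, and cover $H(y)$ by $j+1$ balls of radius $r_j$. Since $\varrho_{j-1}(y)\ge5r_j$, each ball meets $H(y)$. For the same reason, points of two different balls are at distance greater than $3r_j$: otherwise the two balls would fit in one of radius $7r_j/2$. Thus every distance $|h_i(y)-h_{i'}(y)|$ is either at most $2r_j$ or greater than $3r_j$. It follows that the set
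\[\{i\in I:\ |h_i(y)-h_j(y)|>3r_j\}\]
is nonempty and locally constant on $Y_j$. Let $i(y)$ be its least element.

By (1) and (2), the function $s_{i(y)}(y)-y_j$ does not vanish on $Y_j$. Being continuous there, it splits $Y_j$ into two disjoint closed sets $Y_j^+$ and $Y_j^-$, according to its sign. Since $0\le s_i\le1$, the closed sets
\[Z_j^+=Y_j^+\cup\{y_j=0\},\qquad Z_j^-=Y_j^-\cup\{y_j=1\}\]
are also disjoint. The function $g_j=\dist(\cdot,Z_j^-)-\dist(\cdot,Z_j^+)$ is positive on $Z_j^+$ and negative on $Z_j^-$. By Theorem \ref{thm:PM}, the functions $g_1,\dots,g_n$ have a common zero. This point belongs to none of the sets $Y_j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:med}]
Choose a continuous path $\gamma:[0,1]\to\Omega$ through all the given opinions, say $x_i(0)=\gamma(s_i)$ for $i>n$. For $y\in[0,1]^n$, we let mediator $j$ start from $\gamma(y_j)$, and set $s_j(y)=y_j$. Take $r=5^{-n}R/4$, let $T=Cm^{-3}$ be given by Lemma \ref{lem:cluster}, and put $h_i(y)=x_i(T)$.

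The maps $h_i$ are continuous. Two agents with the same initial position have the same trajectory, whatever their weights, since both solve $\dot x=b[\mu_t](x)$. So Lemma \ref{lem:top} applies (there is nothing to choose if $n=0$), and for some $y$ the population has diameter at most $R/2$ at time $T$. The same is then true at all later times. For $t\ge T$ we get $\DD(\mu_t)\ge c\Var(\mu_t)$ with $c=2\min_{[0,R/2]}\phi$, and we conclude by \eqref{eq:var}.
\end{proof}

\begin{remark}[Optimality on the line]
For $\Omega=[0,D]$ we have $Q-1=\lfloor D/R\rfloor$. Take a population of two agents, at $0$ and at $D$. With fewer mediators, two consecutive agents are initially at distance at least $R$. The groups on the two sides of this gap remain in their convex hulls and never interact, so consensus is impossible.
\end{remark}

\section{The minimum time function}\label{sec:time}

\begin{definition}[Minimum time to consensus]
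For $\alpha>0$, let $T_\alpha(\mu)$ be the infimum of the times in which $\mu$ can be steered to a Dirac mass by an admissible trajectory of cost at most $\alpha$.
\end{definition}

\begin{theorem}[Budget and time]\label{thm:time}
Assume $(H_1)$ and $(H_2)$.
\begin{enumerate}
\item There is $C$, depending only on $\phi$ and $\Omega$, such that, for all $\alpha\in(0,1]$, every $\mu\in\PP(\Omega)$ can be steered to $\delta_{\bar\mu}$ in a time at most $C\alpha^{-3}$, with $\|\theta\|_{L^1}\le\alpha$ and $\|\theta\|_{L^\infty}\le\alpha$. In particular $T_\alpha(\mu)\le C\alpha^{-3}$.
\item For all $\mu\in\PP(\Omega)$ and $z\in\R^d$ we have $\B(\mu,\delta_z)=|z-\bar\mu|$.
\item For $\mu=\frac12(\delta_{-4Re_1}+\delta_{4Re_1})$ there is $c>0$ such that $T_\alpha(\mu)\ge c\alpha^{-2}$ for all small $\alpha$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Proof of (1).} The constants $C$ below depend only on $\phi$ and $\Omega$. Fix a partition of $\Omega$ into $N$ Borel cells $\Omega_i$ of diameter at most $R/2$. Let $n=Q-1$ and $0<\varepsilon<1/(N+n)$.

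We first let the system evolve freely. By \eqref{eq:var}, at some time not larger than $D^2\varepsilon^{-2}$ it reaches a state $\rho$ with $\DD(\rho)\le\varepsilon^2$. Let $a_i=\rho(\Omega_i)$, and let $\xi_i\in\Omega$ be the barycenter of $\rho$ restricted to $\Omega_i$, or any point of $\Omega$ if $a_i=0$. Since $\phi$ is bounded below on $[0,R/2]$,
\[\Big(\int_{\Omega_i}|x-\xi_i|\,d\rho\Big)^2\le a_i\int_{\Omega_i}|x-\xi_i|^2\,d\rho=\frac12\iint_{\Omega_i\times\Omega_i}|x-y|^2\,d\rho\,d\rho\le C\varepsilon^2.\]
Give $\xi_i$ the weight $(1-(N+n)\varepsilon)a_i+\varepsilon$, and add $n$ mediators of weight $\varepsilon$, placed according to Theorem \ref{thm:med}. The resulting measure $\rho'\in\PP(\Omega)$ satisfies $W_1(\rho,\rho')\le C\varepsilon$. By Lemma \ref{lem:moves}$(iii)$ with $h=D$, we pass from $\rho$ to $\rho'$ in time $2D$ with $\theta\le C\varepsilon$.

We then let the system evolve freely again. By Theorem \ref{thm:med}, within a time $C\varepsilon^{-3}$ it reaches a state $\rho''$ with $\Var(\rho'')\le\varepsilon^2$. Free evolution preserves the mean, so $W_1(\rho'',\delta_{\bar\mu})\le C\varepsilon$. Moreover $\DD(\rho'')\le2\|\phi\|_\infty\varepsilon^2$. A second use of Lemma \ref{lem:moves}$(iii)$ leads to $\delta_{\bar\mu}$ in time $2D$ with $\theta\le C\varepsilon$. It remains to take for $\varepsilon$ a small multiple of $\alpha$.

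\medskip
\emph{Proof of (2).} By (1) we have $\B(\mu,\delta_{\bar\mu})=0$, and translating $\delta_{\bar\mu}$ to $\delta_z$ costs $|z-\bar\mu|$. The opposite inequality follows from Proposition \ref{prop:lower}, by taking linear functions in \eqref{eq:T}.

\medskip
\emph{Proof of (3).} Consider a trajectory of cost at most $\alpha$ that reaches a Dirac mass at time $T$, and represent it by a random curve $X$ through the superposition principle. We discard a null set of paths, so that all of them solve the equation and have the correct endpoints.

Fix a small $\delta\in(0,R/4)$, and call a path \emph{regular} if $\int_0^T|u_t(X_t)|\,dt\le\delta$. The other paths have probability at most $\beta=\alpha/\delta$. For small $\alpha$, the regular paths form two families, starting from $\pm4Re_1$, each of probability at least $1/4$. Let $T_*$ be the first time at which the infimum of $|X_t^1|$ over the regular paths equals $2R$. All the paths are uniformly Lipschitz and the two families meet at time $T$, so $T_*\le T$.

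We claim that both families have diameter at most $2\delta$ on $[0,T_*]$. Suppose that at a time $t\le T_*$ both diameters are at most $3\delta$, and let $X,X'$ belong to the same family. Since the other family is out of range,
\[\DD(\mu_t,X_t),\ \DD(\mu_t,X'_t)\le\|\phi\|_\infty(9\delta^2+R^2\beta).\]
On the other hand, the integral in \eqref{eq:drift} is at least $\frac14\min_{[0,3\delta]}\phi$. If we choose first $\delta$ and then $\alpha$ small enough, Lemma \ref{lem:drift} gives
\[\frac d{dt}|X_t-X'_t|\le|u_t(X_t)|+|u_t(X'_t)|.\]
Hence the diameters are at most $2\delta$ as long as they have not exceeded $3\delta$. The claim follows by continuity.

Let $f$ be a smooth convex function of $x^1$, equal to $|x^1|$ when $|x^1|\ge R$. A pair $(x,y)$ contributes to the double integral in \eqref{eq:sym} only if both points lie in the slab $\{|x^1|<2R\}$. Before time $T_*$ this slab has mass at most $\beta$, so
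\[\int f\,d\mu_{T_*}\ge4R-\alpha-\beta^2T_*.\]
The function $g=(|x^1|-4R)_+$ is convex and $1$-Lipschitz, so $\int g\,d\mu_{T_*}\le\alpha$ by Proposition \ref{prop:lower}. Now $f-g\le4R$ everywhere. At time $T_*$ one of the two families lies in $\{|x^1|\le3R\}$, where $f-g\le3R$. Therefore
\[4R-2\alpha-\beta^2T_*\le\int(f-g)\,d\mu_{T_*}\le4R-\frac R4.\]
For $\alpha\le R/16$ this gives $T\ge T_*\ge R\delta^2/(8\alpha^2)$.
\end{proof}

\section{Application to an electoral campaign}\label{sec:appl}

In the campaign model of \cite{CMP}, a party minimizes its total effort plus the $W_2$ distance from the final distribution of opinions to a desired set $\mathscr S$. We consider this problem with the drift $b[\mu]$ and a free horizon, and denote its value by
\[V(\mu)=\inf\left\{\int_0^T\theta\,dt+\inf_{\sigma\in\mathscr S}W_2(\mu_T,\sigma)\right\},\]
the infimum being over all admissible trajectories starting from $\mu$.

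We also consider a vote. An agent with opinion $x$ supports the party if $x^1\ge0$. For $s\in(0,1)$, let $V_s(\mu)$ be the infimum of $\B(\mu,\nu)$ over the measures $\nu$ with $\nu(\{x^1\ge0\})\ge s$.

\begin{corollary}[Cost of a campaign]
Assume $(H_1)$, and let $\Omega$ be a closed ball centered at the origin. Put $\eta=35\sqrt{dRD}$ if $d\ge2$, and $\eta=72R$ if $d=1$. Let $\mu\in\PP(\Omega)$.
\begin{enumerate}
\item For every nonempty $\mathscr S\subseteq\PP(\Omega)$,
\[0\le V(\mu)-\inf_{\sigma\in\mathscr S}\T(\mu,\sigma)\le\eta.\]
\item If $q$ is the quantile function of $x^1$ under $\mu$, then
\[0\le V_s(\mu)-\Big(-\int_{1-s}^1q(r)\,dr\Big)_+\le\eta.\]
\end{enumerate}
\end{corollary}

\begin{proof}
In (1), the upper bound follows from Theorem \ref{thm:value}. The lower bound follows from Proposition \ref{prop:lower}, since $\T(\mu,\sigma)\le\T(\mu,\mu_T)+W_2(\mu_T,\sigma)$ by \eqref{eq:Tlip}.

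For (2), let $a=q(1-s)$. The lower bound is trivial if $a\ge0$. If $a<0$, take $f(x)=(x^1-a)_+$. For every $\nu$ with $\nu(\{x^1\ge0\})\ge s$,
\[\B(\mu,\nu)\ge\int f\,d\nu-\int f\,d\mu\ge-as-\int_{1-s}^1(q-a)\,dr=-\int_{1-s}^1q\,dr.\]
For the upper bound, let $\mu^+\le\mu$ be a part of $\mu$ of mass $s$ on which $x^1$ takes its largest values. Its barycenter $z$ satisfies $sz^1=\int_{1-s}^1q$. The measure
\[\nu=\mu-\mu^++s\,\delta_{z+(-z^1)_+e_1}\]
belongs to $\PP(\Omega)$ and gives the party a share of at least $s$. By Jensen's inequality $\T(\mu,\nu)\le s(-z^1)_+$, and we conclude by Theorem \ref{thm:value}.
\end{proof}

Without interactions, a share $s$ costs $\int_{1-s}^1(-q)_+\,dr$, because every opponent who is won over must be paid for. With interactions, the strength of the supporters' convictions is subtracted from this price. The party does not push the opponents directly: it uses chains of light agents to tie them to its supporters. For example, let $\mu$ be uniform on $[-3,1]$, so that a quarter of the voters support the party. Winning half of them costs $1/8$ without interactions, and at most $72R$ with them. The same pooling of an upper quantile is known from Bayesian persuasion, where the convex order describes which distributions of posterior means can be induced \cite{GK}.

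\appendix

\section{An estimate for the drift}\label{sec:app}

The following one-sided bound is the place where the precise form of $(H_2)$ is used. It shows that the drift can separate two nearby agents only if there is dissipation around them.

\begin{lemma}\label{lem:drift}
Assume $(H_1)$ and $(H_2)$, and let $L=\Lip(\psi)$. For every probability measure $\mu$ and all $x\ne x'$,
\begin{equation}\label{eq:drift}
\begin{split}
\frac{\langle b[\mu](x)-b[\mu](x'),x-x'\rangle}{|x-x'|^2}\le{}&-\int\psi(|y-x|)\,\psi(|y-x'|)\,d\mu(y)\\
&+L\sqrt{\DD(\mu,x)}+L\sqrt{\DD(\mu,x')}.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
For fixed $y$ write $a=\psi(|y-x|)$ and $a'=\psi(|y-x'|)$. Expanding the right-hand side, one checks that
\[K(y-x)-K(y-x')=-aa'(x-x')+(a-a')\big[a(y-x)+a'(y-x')\big].\]
We take the scalar product with $x-x'$, use $|a-a'|\le L|x-x'|$, and integrate with respect to $\mu$. By the Cauchy--Schwarz inequality $\int a|y-x|\,d\mu(y)\le\sqrt{\DD(\mu,x)}$, and likewise for $x'$.
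\end{proof}

\end{document}
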